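# EMBER: First-Moment-Free Random Projection Is Minimax Optimal for Nonsmooth Optimization at Small Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

First-moment-free optimizers such as FLAME update the weights from a fresh random projection of the current gradient. Their theory assumes smoothness, under which momentum gives no worst-case advantage. On nonsmooth nonconvex losses, the known optimal methods store a parameter-sized first moment. We show that, at small rank, the noise of the projection can replace it. We propose EMBER, which sketches the whole $d$-dimensional stochastic gradient to $r$ numbers and keeps a single scalar second moment. For a $G$-Lipschitz loss with initial gap $\Delta$ and gradient second moment at most $G^2$, it finds a $(\delta,\varepsilon)$-Goldstein stationary point in $O\big(\frac dr\frac{\Delta G^2}{\delta\varepsilon^3}\big)$ steps, provided $\delta\le\Delta/G$ and $d\gtrsim r^2(G/\varepsilon)^7$. If also $\delta\gtrsim\Delta\varepsilon/G^2$ and $\varepsilon/G$ is small, we prove a matching lower bound for all algorithms that choose each projection before the sample is drawn, even with unlimited memory. The lower bound holds for smooth losses in high dimension, so the factor $n/r$ in FLAME's rate is necessary. Finally, on an $m\times n$ matrix with $m=O(n)$ and $r\le\sqrt n$, FLAME with a perturbed forward pass attains this factor without smoothness, when neighborhoods are measured in spectral norm.

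## 1 Introduction

Low-rank gradient projection reduces training memory by keeping only a sketch of each gradient (Zhao et al., 2024; Hao et al., 2024). FLAME (Anonymous, 2027) takes the idea further. Its authors observe that a first moment does not survive independent changes of subspace, whereas a second moment does, and they discard the first moment. They prove convergence on smooth losses, with a slowdown equal to the ratio of dimension to rank.

That guarantee cannot tell whether anything was lost, because SGD is already optimal on smooth losses (Arjevani et al., 2023). Nonsmooth losses are the real test. There the optimal rates are obtained through momentum (Cutkosky et al., 2023; Ahn & Cutkosky, 2024). With rank-one sketches, the standard bound for SGD is $O(d^{3/2}\delta^{-1}\varepsilon^{-4})$ (Lin et al., 2022), while a parameter-sized buffer gives $O(d\,\delta^{-1}\varepsilon^{-3})$ (Kornowski & Shamir, 2024). This suggests that dropping the first moment costs a factor $\sqrt d/\varepsilon$.

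We show that, for small sketches, it costs only a constant. A back-projected Gaussian sketch equals the gradient plus almost isotropic noise, whose size depends on the gradient. A scalar second moment suffices to hold that size constant. The weights then follow approximate Langevin dynamics at a fixed temperature, and their free energy must decrease at every nonstationary point.

Our contributions are the following.

1. We propose EMBER, whose optimizer state is one scalar and counters. For $r\le\sqrt d/\mathrm{poly}(G/\varepsilon)$ it matches the best rate known with a full momentum buffer (Theorem 5).
2. We prove a lower bound for adaptive sketches with unlimited memory in high dimension (Theorem 2). It shows that EMBER is optimal up to a constant in the range of Corollary 6, and that FLAME's slowdown is unavoidable.
3. We remove smoothness from FLAME's guarantee, using a perturbed forward pass and spectral-norm neighborhoods (Theorem 3). For $m=O(n)$ and $r\le\sqrt n$, the dependence on $n/r$ remains optimal.

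## 2 Related Work

**Nonsmooth nonconvex optimization.** Zhang et al. (2020) began the finite-time study of Goldstein (1977) stationarity. Cutkosky et al. (2023) obtained the optimal stochastic rate $\Delta G^2/(\delta\varepsilon^3)$ by online learning of the update, which amounts to clipped momentum. Applied to back-projected sketches, their method loses a factor $d/r$ and still stores a $d$-dimensional vector. Lin et al. (2022), Chen et al. (2023) and Kornowski & Shamir (2024) study two-point function evaluations, of which our rank-one oracle is the infinitesimal version. Malladi et al. (2023) control isotropic projection noise through an assumed effective rank of the Hessian. Theorem 3 uses a related idea, but derives the Hessian bound from smoothing.

**Langevin dynamics.** Balasubramanian et al. (2022) bound the Fisher information of Langevin Monte Carlo for smooth nonconvex potentials. Chewi et al. (2023) relate it to stationary points of smooth functions. Our free-energy argument follows this line, in a time-reversal form familiar from stochastic thermodynamics (Seifert, 2005). We add three ingredients: a test field built from Goldstein subgradients, the use of projection noise as the heat source, and a control of its temperature. Our delayed iterates resemble the virtual iterates of Stich & Karimireddy (2020).

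**Lower bounds.** We build on the chain of Carmon et al. (2020) and the randomly withheld gradients of Arjevani et al. (2023). Our localization of each link serves the same purpose as the wall of Bubeck et al. (2019). Zhang et al. (2026) prove joint bounds in dimension and accuracy for stochastic function values on a ball. Peng et al. (2026) treat deterministic algorithms with adaptive gradient projections and leave a randomized product bound for that oracle open. Theorem 2 gives such a bound for smooth functions in high dimension, without their curvature-trace constraint.

## 3 Analysis of Projected Gradients

### 3.1 Preliminaries

Norms are Euclidean or Frobenius unless marked. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants.

**Stationarity.** The Goldstein subdifferential $\partial_\delta f(x)$ is the convex hull of all Clarke subgradients at points within distance $\delta$ of $x$. The point $x$ is $(\delta,\varepsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$. For matrices, $\partial^{\rm op}_\delta f$ uses the spectral-norm ball of radius $\delta$.

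**Sketched gradients.** An algorithm chooses $x\in\mathbb R^d$ and $\Omega\in\mathbb R^{d\times r}$. A fresh stochastic gradient $g$ is then drawn at $x$, and the algorithm receives $\Omega^\top g$. For an $m\times n$ weight matrix it chooses $\Omega\in\mathbb R^{n\times r}$ and receives $\mathbf G\Omega$. This order of events is that of FLAME, whose projection is fixed in the forward pass. It excludes an SVD of the current stochastic gradient.

**Assumption 1.** *The loss $f$ is $G$-Lipschitz and $f(x_{\rm init})-\inf f\le\Delta$. At almost every $x$, the stochastic gradient satisfies $\mathbb E g=\nabla f(x)$ and $\mathbb E\|g\|^2\le G^2$.*

Throughout, $\kappa=G/\varepsilon\ge2$. All proofs are in Appendix A.

### 3.2 Can Memory or Adaptive Subspaces Remove the Slowdown?

A sketch shows a fraction $r/d$ of one gradient. An algorithm might hope to do better by remembering earlier sketches and choosing informative subspaces. In the worst case it cannot.

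**Theorem 2.** *Let $L\Delta\ge C\varepsilon^2$ and $\sigma\ge0$, and suppose*
$$d\ \ge\ C\Big(r+\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)^2\Big)\log d,\qquad d\ge2.$$
*For every randomized algorithm with rank-$r$ sketched gradients, there are an $L$-smooth, $C\sqrt{L\Delta}$-Lipschitz function with $f(0)-\inf f\le\Delta$ and an unbiased gradient oracle of variance at most $\sigma^2$ with the following property. With probability at least $0.9$, each of the first*
$$c\,\frac dr\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)$$
*query points has $\|\nabla f\|>\varepsilon$. If $\sigma=0$, this holds even when exact function values are also returned.*

An output point counts as one more query. Letting $f$ depend only on the first row of an $m\times n$ matrix gives the same bound for right projections, with $d=n$. The factor $n/r$ in FLAME's smooth guarantee is therefore necessary.

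The difficulty is to charge $d/r$ for every link of a chain. In the usual chain, a long query that is only weakly correlated with the next hidden direction already passes the link. Our function reveals a link only inside a set of constant width around the preceding one.

### 3.3 Does FLAME Need Smoothness?

FLAME draws $\Omega_t$ with independent $\mathcal N(0,1/r)$ entries, forms $U_t=\mathbf G_t\Omega_t$, and updates
$$X_{t+1}=X_t-\alpha\,\frac{U_t}{\sqrt{\hat V_{t-1}+\epsilon_0}}\,\Omega_t^\top\qquad(t\ge2,\ X_2=X_1).$$
Here $\hat V_t$ is the bias-corrected moving average of the entrywise squares of $U_1,\dots,U_t$. We make one change: $\mathbf G_t$ is evaluated at $X_t+\mu\Xi_t$, where $\Xi_t$ is a fresh standard Gaussian matrix.

**Theorem 3.** *Under Assumption 1, suppose that $f-\inf f\le\Delta$ on the spectral ball of radius $\delta$ around $X_1$, and that $m+n\ge\log\kappa$. Put $\mu=\delta/(4\sqrt{m+n})$ and $\chi=1+G^2/(r\epsilon_0)$. For a suitable $\alpha$ and any*
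$$T\ \ge\ 4\chi\,\sqrt{m+n}\,\Big(1+\frac{\sqrt n}{r}\Big)\frac{(\Delta+G\delta)G^3}{\delta\varepsilon^4},$$
*a uniformly random $t\in\{2,\dots,T+1\}$ satisfies $\mathbb E\operatorname{dist}(0,\partial^{\rm op}_\delta f(X_t))\le4\varepsilon$.*

For $m=O(n)$ the dimension factor is $\sqrt n+n/r$. Applying the smooth theory to the smoothed loss would instead give the product $\sqrt n\cdot n/r$. When $r\le\sqrt n$, the bound is within a factor $O(\chi\kappa)$ of the lower bound in Corollary 6, applied to a single row with $d=n$ and in the parameter range needed for that bound.

### 3.4 When Can Noise Do the Work of Momentum?

Theorem 3 charges the projection noise for the increase in loss that it causes at every step, and this is the source of the rate $\varepsilon^{-4}$. If the noise is isotropic and of constant size, the increase can instead be set against a gain in entropy. Write $\mathsf H$ for differential entropy.

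**Proposition 4.** *Let $Z,b\in\mathbb R^d$ have finite second moments, with $\mathsf H(Z)$ finite. Let $Z^+=Z-hb+\sqrt{2h\Theta}\,\zeta$, where $h,\Theta>0$ and $\zeta$ is a standard Gaussian independent of $(Z,b)$. For every smooth bounded vector field $M$ with bounded derivative,*
$$\Theta\big(\mathsf H(Z^+)-\mathsf H(Z)\big)\ \ge\ -\frac h4\,\mathbb E\|b-M(Z^+)\|^2-h\Theta\,\mathbb E\operatorname{div}M(Z^+).$$

The field $M$ appears only in the analysis. We will build it from the shortest Goldstein subgradient, which is the descent direction that momentum methods estimate explicitly.

## 4 Method

Proposition 4 requires a constant temperature, but the noise in $\Omega\Omega^\top g$ grows with $\|g\|$. **EMBER** (Equalized second-Moment Budget for Random projection) divides time into blocks and gives each block the same noise budget. A scalar $v$ records how much of the budget the sketches have used. At the end of the block, the remainder is spent on Gaussian noise. The parameters are
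$$\mu=\frac{\delta}{16\sqrt d},\qquad B=\lceil6\kappa^2\log\kappa\rceil,\qquad\eta=\frac{\varepsilon\delta r}{16G^2d},\qquad N=\Big\lceil\frac{\Delta+G\delta}{\eta B\varepsilon^2}\Big\rceil .$$

**Algorithm 1** EMBER. Each occurrence of $\xi$ is a fresh standard Gaussian vector.

1. Set $x\leftarrow x_{\rm init}+\mu\xi$ and draw $k^\star$ uniformly from $\{1,\dots,N\}$.
2. Repeat the following block $k^\star$ times.
   - Set $v\leftarrow0$.
   - Repeat $B$ times:
     - Draw $\Omega$ with independent $\mathcal N(0,1/r)$ entries, and query $U=\Omega^\top g$ at $x+\mu\xi$.
     - If $v\le2BG^2$ and $\|U\|\le\kappa G$, set $x\leftarrow x-\eta\,\Omega U$ and $v\leftarrow v+\|U\|^2$.
   - Set $x\leftarrow x+\eta\sqrt{(3BG^2-v)/r}\;\xi$.
3. Output $x$.

Since $B\ge\kappa^2$, the value of $v$ never exceeds $3BG^2$.

**Convergence Guarantee.**

**Theorem 5.** *Under Assumption 1, suppose $r\kappa B\le\sqrt d$. EMBER makes at most*
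$$17\,\frac dr\,\frac{(\Delta+G\delta)G^2}{\delta\varepsilon^3}$$
*queries, and its output satisfies $\mathbb E\operatorname{dist}(0,\partial_\delta f(x))^2\le C\varepsilon^2$.*

**Corollary 6.** *Suppose $\kappa\ge C$, $\;C\Delta\varepsilon/G^2\le\delta\le\Delta/G$, and $d\ge Cr^2\kappa^7$. Under Assumption 1, the minimax number of rank-$r$ sketched gradients needed to find a $(\delta,\varepsilon)$-stationary point with probability $2/3$ is*
$$\Theta\Big(\frac dr\,\frac{\Delta G^2}{\delta\varepsilon^3}\Big).$$
*EMBER attains this rate. For the lower bound alone, the condition on $d$ can be weakened to $d\ge C(r+\kappa^6)\log d$.*

**Advantages.** Between queries, EMBER keeps the weights, the scalar $v$ and counters. As in other seeded methods, $\Omega$ and $\xi$ can be regenerated, so the perturbation is applied and removed in place. In the range of Corollary 6, no additional optimizer state improves the rate by more than a constant factor.

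## 5 Conclusion

For small sketches in high dimension, a first moment is unnecessary even on nonsmooth losses. A scalar second moment turns the projection noise into Langevin dynamics that attain the minimax rate.

The results have two main limits. EMBER sketches the whole parameter vector and needs $r\lesssim\sqrt d/(\kappa^3\log\kappa)$. For FLAME's projection, which is shared by all rows, our upper bound uses spectral-norm neighborhoods and remains a factor $\chi\kappa$ above the lower bound. We do not know whether that gap can be closed without a first moment. We have not optimized constants or run experiments.

## References

K. Ahn and A. Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024.

Anonymous. FLAME: First-moment-free low-rank gradient projection with Adam-style convergence guarantees. Submitted to *ICLR*, 2027.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

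K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

L. Chen, J. Xu, and L. Luo. Faster gradient-free algorithms for nonsmooth nonconvex stochastic optimization. *ICML*, 2023.

S. Chewi, P. Gerber, H. Lee, and C. Lu. Fisher information lower bounds for sampling. *ALT*, 2023.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

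Y. Hao, Y. Cao, and L. Mou. Flora: Low-rank adapters are secretly gradient compressors. *ICML*, 2024.

G. Kornowski and O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

T. Lin, Z. Zheng, and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

U. Seifert. Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Physical Review Letters*, 2005.

S. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.

H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

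J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## A Proofs

Write $f_a(x)=\mathbb E f(x+a\xi)$ for standard Gaussian $\xi$. We denote the Laplacian by $\operatorname{Lap}$ and put $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Derivative tensors carry the Frobenius norm. Notation introduced in a proof is local to it.

### A.1 Lemma 7 and Its Proof

**Lemma 7.** *If $f$ is $G$-Lipschitz on $\mathbb R^d$, then*
$$\|\nabla f_a\|\le G,\qquad\|\nabla^2f_a\|\le\frac Ga,\qquad\|\nabla^3f_a\|\le\frac{\sqrt2G}{a^2},\qquad\|\nabla\operatorname{Lap}f_a\|\le\frac{\sqrt{2d}\,G}{a^2}.$$

*Proof.* Put $F_i=\partial_if(x+a\xi)$. Then
$$\partial_if_a=\mathbb EF_i,\qquad\partial_{ij}f_a=a^{-1}\mathbb E[F_i\xi_j],\qquad\partial_{ijk}f_a=a^{-2}\mathbb E[F_i(\xi_j\xi_k-\mathbf 1_{j=k})].$$
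Apply Bessel's inequality for the Hermite polynomials of degrees one and two, and use $\sum_i\mathbb EF_i^2\le G^2$. The last bound follows from the third by Cauchy–Schwarz. □

We also use the heat equation $\partial f_a/\partial(a^2)=\frac12\operatorname{Lap}f_a$.

### A.2 Proof of Theorem 2

#### A.2.1 The Hard Function

Fix $\theta=10^{-3}$, an integer $K\ge2$, and $R=10\sqrt K$. Let $u_1,\dots,u_K$ be orthonormal. Write $y_i=\langle u_i,x\rangle$, and let $x_\perp$ be the component of $x$ orthogonal to all $u_i$.

Let $\beta$ be the convolution of $\min\{1,3(y-2\theta)_+\}$ with a smooth probability density supported on $[-\theta,\theta]$. Put $b(y)=\int_0^y\beta$ and $\psi(y)=y-\beta(y)$. Then $0\le b(y)\le|y|$, $|\psi'|\le2$, and
$$\psi(y)=y\ \ (y\le\theta),\qquad\psi(y)=y-1\ \ (y\ge\tfrac12),\qquad\psi(y)\le-\min\{y,1-y\}\ \ (9\theta\le y\le1).\tag{1}$$

We need three more scalar functions.

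- $P(\rho)=\rho^2/2$ for $\rho\le2R$, continued linearly with slope $2R$.
- $\pi$ is a smooth cutoff with values in $[0,1]$. It equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and has $|\pi'|\le2$.
- $\omega$ is smooth and vanishes on $[1/9,\infty)$. It satisfies $-1/10\le\omega'\le0$, with $\omega'=-1/10$ on $[0,1/10]$.

Define
$$\Phi_l(x)=P(\|x\|)-\pi(\|x\|/R)\sum_{i\le l}b(y_i),$$
$$Q_i(x)=\sum_{j<i}(y_j-1)^2+(y_i-\tfrac14)^2+\sum_{j>i}\psi(y_j)^2+\|x_\perp\|^2,$$
$$F=\Phi_K-\sum_{i=1}^K\omega(Q_i).$$
Call $\{Q_i<1/9\}$ the $i$-th *bump*.

**Lemma 8.** *The function $F$ is $\ell$-smooth for a universal constant $\ell$, is $26\sqrt K$-Lipschitz, and satisfies $F(0)-\inf F\le K$. Moreover, $\|\nabla F(x)\|>\theta$ whenever $y_K<1/2$ or $\|x\|\ge R$.*

*Proof.* In bump $i$ we have $y_i<7/12$, and $y_j>2/3$ for $j<i$. The bumps therefore have disjoint closures. They lie in $\{\|x\|\le2\sqrt K\}$. On a bump, $\|\nabla Q_i\|\le4\sqrt{Q_i}$ and $Q_i$ has a Hessian of bounded operator norm. Hence $\sum_i\omega(Q_i)$ has gradient norm at most $1$ and bounded Hessian.

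Next, $\sum_ib(y_i)\le\sqrt K\|x\|$, and the gradient of this sum has norm at most $\sqrt K$. The second term of $\Phi_K$ thus has gradient norm at most $5\sqrt K$ and bounded Hessian. This gives the smoothness and Lipschitz bounds, and $\|\nabla F\|\ge5\sqrt K$ for $\|x\|\ge R$. Also $F(0)\le0$ and $F\ge-K/2-1/90$.

Now let $\|x\|<R$ and $y_K<1/2$, and suppose that $\|\nabla F(x)\|\le\theta$. In this region,
$$\nabla\Phi_K=x_\perp+\sum_j\psi(y_j)u_j .$$

Suppose first that $x$ is in no bump, so that $\nabla F=\nabla\Phi_K$. Let $i$ be the first index with $y_i<1/2$. By (1), $y_i\in[-\theta,9\theta]$. Then $Q_i\le\theta^2+(1/4+\theta)^2<1/9$, a contradiction.

Suppose instead that $x$ is in bump $i$, and put $\lambda=-2\omega'(Q_i)\in[0,1/5]$. Apart from the component along $u_i$, the components of $\nabla F$ are
$$(1+\lambda)x_\perp,\qquad(1+\lambda)(y_j-1)\ \ (j<i),\qquad(1+\lambda\psi'(y_j))\psi(y_j)\ \ (j>i).$$
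Each multiplier is at least $3/5$, so $Q_i\le(y_i-1/4)^2+3\theta^2$. The component along $u_i$ is $\psi(y_i)+\lambda(y_i-1/4)$. It is less than $-\theta$ in each of the possible cases:

- If $y_i<-\theta$ or $9\theta\le y_i\le1/4$, the first term is below $-\theta$ and the second is nonpositive.
- If $-\theta\le y_i\le9\theta$, then $Q_i<1/10$ and $\lambda=1/5$. The component is at most $9\theta-(1/4-9\theta)/5$.
- If $1/4\le y_i<7/12$, the component is at most $-1/4+1/15$.

This is again a contradiction. □

#### A.2.2 The Oracle

Fix $p\in(0,1]$. At a query $x$, independently draw $\theta'$ uniformly from $(\theta/2,\theta)$ and $Z\sim\mathrm{Bernoulli}(p)$. Let $J$ be the largest $j$ with $y_j>\theta'$, or $J=1$ if there is none. Set
$$g=\nabla\Phi_{J-1}(x)+\frac Zp\big(\nabla F(x)-\nabla\Phi_{J-1}(x)\big).\tag{2}$$
This is unbiased. Terms with index above $J$ contribute nothing to $\nabla\Phi_K(x)$. The term with index $J$ has gradient norm at most $5$, and the bumps contribute at most $1$. The variance is therefore at most $36(1-p)/p$.

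#### A.2.3 The Number of Queries

Assume $d\ge C(r+K/p^2)\log d$. Draw $(u_1,\dots,u_K)$ uniformly and fix the algorithm's random seed. Divide the queries into $K-1$ stages of length $T_0=\lfloor d/(2000rp)\rfloor$. Queries with $\|x\|>2R$ have answers independent of the $u_i$ and large gradients, so we consider only the others.

We couple the run with an ideal game. At the start of stage $t$, the game reveals $u_1,\dots,u_{t-1}$. During the stage it may *measure* a vector, meaning that it reveals the inner product of that vector with $u_t$. Let $\hat u$ be the projection of $u_t$ onto the span of $u_1,\dots,u_{t-1}$ and the vectors measured in this stage. At a query $(x,\Omega)$, the game draws $(\theta',Z)$ and proceeds as follows.

- If $Z=1$, it measures $x$ and the columns of $\Omega$.
- If $Z=0$ and $|\langle\hat u,x\rangle-\theta'|\le p\theta$, it measures $x$.

It then answers by (2), with two changes. It replaces $F$ by the function $F_t$ built from $u_1,\dots,u_t$ alone, with the same $R$. It computes $J$ from $y_1,\dots,y_{t-1}$ and the updated value of $\langle\hat u,x\rangle$.

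Every ideal answer is determined by revealed information. For $Z=0$ it involves only $u_1,\dots,u_{t-1}$. For $Z=1$, the value $F_t(x)$ and the sketch $\Omega^\top\nabla F_t(x)$ depend on $u_t$ only through $y_t$ and $\Omega^\top u_t$. Consequently, given the ideal transcript, $u_t-\hat u$ is uniform on a sphere in the unmeasured subspace. Given also $u_t$, each later $u_j$ is a uniform unit vector orthogonal to $u_1,\dots,u_t$.

With probability at least $0.9$, the following hold throughout the ideal game.

**(a)** *Each stage measures at most $d/100$ vectors, and $\|\hat u\|\le1/4$.* A query triggers a measurement with conditional probability at most $5p$, and it measures at most $2r$ vectors. By a Chernoff bound, the count fails with probability at most $e^{-cd/r}$ per stage. By rotational invariance, $\lfloor d/100\rfloor$ adaptive orthonormal measurements are distributed as the first coordinates of a uniform unit vector in dimension $d-t+1$. Their norm exceeds $1/4$ with probability at most $e^{-cd}$.

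**(b)** *At each query, before any new measurement, $|\langle u_t-\hat u,x\rangle|\le p\theta$, and $y_j\le\theta/2$ for all $j>t$.* While (a) holds, spherical concentration and $\|x\|\le20\sqrt K$ bound each failure probability by $2e^{-cdp^2/K}$. There are at most $d^3$ such events.

The assumption on $d$ makes the total failure probability at most $0.1$.

We check that (a) and (b) make the real and ideal answers equal. They give the same $J$, since either $x$ is measured or $\langle\hat u,x\rangle$ is farther than $p\theta$ from $\theta'$.

Next, $x$ is in no bump $i>t$. For $i>t+1$ this follows from $y_{t+1}\le\theta/2$. If $x$ were in bump $t+1$, then by (b) the vector $x'=x-\sum_{j<t}y_ju_j$ would satisfy $\|x'\|\le2$ and $\langle u_t,x'\rangle>2/3$. But $\hat u$ is orthogonal to $u_1,\dots,u_{t-1}$, so
$$\langle u_t,x'\rangle=\langle\hat u,x'\rangle+\langle u_t-\hat u,x\rangle\le\tfrac12+\theta<\tfrac23 .$$

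Finally, near $x$ we have $b(y_j)=0$ and $\psi(y_j)=y_j$ for $j>t$. Hence $F$ and $F_t$ have the same value and gradient at $x$.

The two runs therefore coincide. All their queries of norm at most $2R$ have $y_K\le\theta/2$. By Lemma 8, each of the first $(K-1)T_0\ge cKd/(rp)$ queries has $\|\nabla F\|>\theta$. Averaging over the seed and the $u_i$ gives one fixed instance with the same probability bound.

#### A.2.4 Scaling

Take $f(x)=(\varepsilon a/\theta)F(x/a)$, scale the oracle accordingly, and choose
$$a=\frac{\ell\varepsilon}{\theta L},\qquad K=\Big\lfloor\frac{\theta^2L\Delta}{\ell\varepsilon^2}\Big\rfloor,\qquad\frac1p=1+\frac{\theta^2\sigma^2}{36\varepsilon^2}.$$
Lemma 8 and the variance bound give all the stated properties. If $\sigma=0$, then $p=1$ and every query is measured, so function values reveal nothing further. □

### A.3 Proof of Theorem 3

Put $\varphi=f_\mu$ and $\rho=\sqrt n/r$. Fix a matrix $\mathbf G$, and a matrix $\Lambda\in(0,1]^{m\times r}$. Define
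$$W=\Lambda\odot(\mathbf G\Omega),\qquad D=W\Omega^\top,\qquad\tilde{\mathbf G}=\operatorname{diag}(\zeta)\mathbf G,\qquad\zeta_i=\frac1r\sum_j\Lambda_{ij}.$$

**Lemma 9.** *For every $X$ and every $a\ge0$,*
$$\mathbb E_\Omega\,\varphi(X-aD)\le\varphi(X)-a\langle\nabla\varphi(X),\tilde{\mathbf G}\rangle+2a^2(1+\rho)G\|\mathbf G\|^2/\mu .$$

*Proof.* Let $A$ be a bounded smooth matrix field with $\|\nabla A\|\le\Gamma$, and let $u\ge0$. Gaussian integration by parts in each $\Omega_{lj}$ gives
$$\mathbb E\langle A(X-uD),D-\tilde{\mathbf G}\rangle=-\frac ur\,\mathbb E\sum_{i,l,i',l'}\partial_{i'l'}A_{il}(X-uD)\,S_{il,i'l'},$$
where
$$S_{il,i'l'}=\sum_jW_{ij}\big(\Lambda_{i'j}\mathbf G_{i'l}\Omega_{l'j}+W_{i'j}\mathbf 1_{l=l'}\big).$$
We have $\|S\|\le\|\mathbf G\|\|W\|\|\Omega\|+\sqrt n\|W\|^2$. Since $\mathbb E\|W\|^2\le\|\mathbf G\|^2$ and $\mathbb E\|\Omega\|^2=n$,
$$\big|\mathbb E\langle A(X-uD),D-\tilde{\mathbf G}\rangle\big|\le2u\rho\,\Gamma\|\mathbf G\|^2.\tag{3}$$

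Let $\psi(u)=\mathbb E\langle\nabla\varphi(X-uD),\tilde{\mathbf G}\rangle$. Apply (3) to $A=\nabla^2\varphi\,[\tilde{\mathbf G}]$ and use Lemma 7:
$$|\psi'(u)|\le G\|\mathbf G\|^2/\mu+2\sqrt2\,u\rho\,G\|\mathbf G\|^3/\mu^2 .$$
Also $|\psi|\le G\|\mathbf G\|$. With $z=u\|\mathbf G\|/\mu$, it follows that
$$|\psi(u)-\psi(0)|\le G\|\mathbf G\|\min\{2,\ z+\sqrt2\rho z^2\}\le G\|\mathbf G\|(2+\rho)z .$$
Applying (3) to $A=\nabla\varphi$ now gives
$$\tfrac{d}{du}\mathbb E\varphi(X-uD)\le-\psi(0)+(2+3\rho)\,uG\|\mathbf G\|^2/\mu .$$
Integrate over $[0,a]$. □

FLAME's step has this form, with $a=\alpha/\sqrt{\epsilon_0}$ and $\Lambda=(1+\hat V_{t-1}/\epsilon_0)^{-1/2}$. The matrix $\Lambda$ is determined by the past, and the conditional mean of $\mathbf G_t$ is $\nabla\varphi(X_t)$. Let $\|\cdot\|_1$ denote the sum of absolute entries. By Jensen's inequality, every $\zeta_i$ is at least
$$\underline\zeta_t=\big(1+\|\hat V_{t-1}\|_1/(r\epsilon_0)\big)^{-1/2}.$$
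Since $\mathbb E\|\hat V_{t-1}\|_1\le G^2$, we have $\mathbb E\,\underline\zeta_t^{-1}\le\sqrt\chi$.

The Gaussian operator-norm bound gives $\mathbb P(\|\mu\Xi\|_{\rm op}>\delta)\le e^{-3(m+n)}$. Therefore
$$\varphi(X_1)-\inf f\le\Delta+G\delta,\qquad\operatorname{dist}(0,\partial_\delta^{\rm op}f(X))\le\|\nabla\varphi(X)\|+2\varepsilon .$$

Choose $a=\varepsilon^2\mu/(\sqrt\chi(1+\rho)G^3)$ and sum Lemma 9 over the steps. For uniformly random $t$,
$$\mathbb E\big[\underline\zeta_t\|\nabla\varphi(X_t)\|^2\big]\le\frac{\Delta+G\delta}{aT}+\frac{2a(1+\rho)G^3}{\mu}\le\frac{3\varepsilon^2}{\sqrt\chi}.$$
Cauchy–Schwarz gives $\mathbb E\|\nabla\varphi(X_t)\|\le\sqrt3\,\varepsilon$, which proves the theorem. □

### A.4 Proof of Proposition 4

Put $s^2=2h\Theta$. We use the identity
$$\mathsf H(Z^+)-\mathsf H(Z)=\mathsf H(Z^+\mid Z)-\mathsf H(Z\mid Z^+).$$
Conditioning further on $b$ gives $\mathsf H(Z^+\mid Z)\ge\frac d2\log(2\pi es^2)$.

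The other conditional entropy is at most the cross-entropy with the Gaussian kernel $\mathcal N(Z^++hM(Z^+),s^2I)$. Thus
$$\mathsf H(Z\mid Z^+)\le\frac d2\log(2\pi s^2)+\frac{\mathbb E\|h(b-M(Z^+))-s\zeta\|^2}{2s^2}.$$
Expand the square, using $\mathbb E\langle\zeta,b\rangle=0$ and $\mathbb E\langle\zeta,M(Z^+)\rangle=s\,\mathbb E\operatorname{div}M(Z^+)$. The right side becomes
$$\frac d2\log(2\pi es^2)+\frac h{4\Theta}\mathbb E\|b-M(Z^+)\|^2+h\,\mathbb E\operatorname{div}M(Z^+).$$
Subtracting proves the claim. □

### A.5 Proof of Theorem 5

#### A.5.1 Definitions

Let $\varphi=f_\mu$. Number the blocks from $0$, and let $x_k$ be the weights at the start of block $k$. For the analysis, the run continues beyond the output block. Define
$$h=\eta B,\qquad\Theta=\frac{3\eta G^2}{2r}=\frac{3\varepsilon\mu}{2\sqrt d},\qquad s^2=2h\Theta=\frac{3\eta^2BG^2}{r}.$$
The assumption $r\kappa B\le\sqrt d$ gives
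$$h\le\frac{\mu}{\kappa^2G},\qquad s^2\le\frac{3\mu^2}{\kappa^3\sqrt d}\le\frac{\mu^2}2,\qquad e^{-d}\le\kappa^{-2}.\tag{4}$$

#### A.5.2 Supporting Lemmas

**Lemma 10 (One block).** *The run can be realized so that*
$$x_{k+1}=x_k-hb_{k+1}+s\zeta_k,$$
*where $\zeta_k$ is a standard Gaussian independent of everything before block $k$, and $b_{k+1}$ is determined at the end of block $k$. For $k\ge1$,*
$$\|b_k\|_{L^2}\le2G,\qquad\|b_k-\nabla\varphi(x_k+s\zeta_k)\|_{L^2}\lesssim\varepsilon .$$

*Proof.* **One step.** Write $e=g/\|g\|$, choosing any unit vector if $g=0$, and put $w=\Omega^\top e$. Then $w\sim\mathcal N(0,I_r/r)$ is independent of $g$, and $U=\|g\|w$. Given $g$, the matrix $(I-ee^\top)\Omega$ is independent of $w$. We may therefore introduce a standard Gaussian $\zeta'$, independent of the past and of $(g,w)$, such that
$$\Omega U=\frac{\|U\|}{\sqrt r}\,\zeta'+e\Big(\|g\|\|w\|^2-\frac{\|U\|}{\sqrt r}\langle e,\zeta'\rangle\Big).\tag{5}$$
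Let $q$ be the second term if the step is accepted, and zero otherwise. Since $\mathbb E\|w\|^4\le3$, its conditional second moment given the past is at most $4G^2$.

Let $I$ be the indicator of $v\le2BG^2$ before the step. Given the past, $\mathbb E[g\|w\|^2]=\nabla\varphi(x)$. Hence
$$\big\|\mathbb E[q\mid\text{past}]-I\,\nabla\varphi(x)\big\|\le\mathbb E\Big[\|g\|\|w\|^2\,\frac{\|U\|}{\kappa G}\;\Big|\;\text{past}\Big]\le3\varepsilon .$$

The increments of $v/(\kappa G)^2$ lie in $[0,1]$ and have conditional mean at most $\kappa^{-2}$. The Chernoff bound for adapted sequences gives
$$\mathbb P(I=0)\le e^{-B/(3\kappa^2)}\le\kappa^{-2}.$$

**The Gaussian part.** By (5), an accepted step adds a Gaussian vector of variance $\eta^2\|U\|^2/r$ per coordinate. This variance is determined before $\zeta'$ is drawn. We can thus realize these vectors as successive increments of a Brownian motion $W$ that is independent of the preceding blocks. The data $(g,w)$ of each step are revealed at the start of its interval, and the endpoints of the intervals are stopping times. The final noise injection runs $W$ up to the deterministic time $s^2$.

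Set $s\zeta_k=W(s^2)$, and let $b_{k+1}$ be the average of the $B$ vectors $q$. This gives the recursion and $\|b_{k+1}\|_{L^2}\le2G$.

**Change of the gradient.** For any stopping time $\tau\le s^2$, Itô's formula, Lemma 7 and (4) give
$$\|\nabla\varphi(x_k+W(\tau))-\nabla\varphi(x_k)\|_{L^2}\le\frac{sG}\mu+\frac{s^2\sqrt{2d}\,G}{2\mu^2}\lesssim\varepsilon.\tag{6}$$
Every iterate $x$ in block $k$, including $x_{k+1}$, differs from some $x_k+W(\tau)$ by at most $2hG$ in $L^2$. Since $\nabla\varphi$ is $G/\mu$-Lipschitz,
$$\|\nabla\varphi(x)-\nabla\varphi(x_k)\|_{L^2}\lesssim\varepsilon.\tag{7}$$

Now split each $q$ into its conditional mean and a martingale difference. The bounds above yield
$$\|b_{k+1}-\nabla\varphi(x_k)\|_{L^2}\le\frac{2G}{\sqrt B}+3\varepsilon+\frac G\kappa+C\varepsilon\lesssim\varepsilon .$$
Combine this with (7) at $x_{k+1}$ and with (6) in block $k+1$. □

Let $\gamma(y)$ be the shortest element of $\partial_{\delta/2}f(y)$. It is measurable, because this set is compact, convex and upper semicontinuous in $y$. Define
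$$\bar\gamma(z)=\mathbb E\gamma(z+\mu\xi),\qquad\nu(z)=\mathbb E\|\gamma(z+\mu\xi)\|^2 .$$

**Lemma 11 (The test field).** *For every $z$,*
$$\|\bar\gamma(z)\|^2\le\nu(z),\qquad2\Theta|\operatorname{div}\bar\gamma(z)|\le3\varepsilon\sqrt{\nu(z)},\qquad\langle\nabla\varphi(z),\bar\gamma(z)\rangle\ge\nu(z)-2\varepsilon^2 .$$

*Proof.* The first bound is Jensen's inequality. The second follows from $\operatorname{div}\bar\gamma(z)=\mu^{-1}\mathbb E\langle\gamma(z+\mu\xi),\xi\rangle$ and Cauchy–Schwarz.

For the third, take independent $y=z+\mu\xi$ and $y'=z+\mu\xi'$. If $\|y-y'\|\le\delta/2$, then almost surely $\nabla f(y')\in\partial_{\delta/2}f(y)$. The minimality of $\gamma(y)$ then gives $\langle\nabla f(y'),\gamma(y)\rangle\ge\|\gamma(y)\|^2$. By Gaussian concentration, the complementary event has probability at most $e^{-d}\le\kappa^{-2}$, and on it the inequality fails by at most $2G^2$. □

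#### A.5.3 Convergence Proof

The drift $b_{k+1}$ depends on the noise $\zeta_k$, so we delay it by one block. For $k\ge1$, put $Z_k=x_k+hb_k$. Then
$$Z_{k+1}=x_k+s\zeta_k=Z_k-hb_k+s\zeta_k,$$
and $\zeta_k$ is independent of $(Z_k,b_k)$. Also $Z_1\sim\mathcal N(x_{\rm init},(\mu^2+s^2)I)$. Each $Z_k$ is a Gaussian convolution with finite second moment, so its entropy is finite. Define the free energy
$$\mathcal F_k=\mathbb E\varphi(Z_k)-\Theta\,\mathsf H(Z_k).$$

**Energy.** Introduce the vector field
$$p(z)=\int_0^1\nabla f_{\sqrt{\mu^2-us^2}}(z)\,du .$$
The heat equation gives the exact identity
$$\mathbb E_\zeta\,\varphi(x+s\zeta)-\varphi(x)=h\Theta\,\mathbb E_\zeta\operatorname{div}p(x+s\zeta).\tag{8}$$
Together with Lemma 7 and (4), it also gives, for all $x$,
$$\|p(x)-\nabla\varphi(x)\|+\|\mathbb E_\zeta\,p(x+s\zeta)-\nabla\varphi(x)\|\lesssim G/\kappa^3.\tag{9}$$
Since $\varphi$ is $G/\mu$-smooth, (4) and Lemma 10 imply
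$$\mathbb E\varphi(x_k)-\mathbb E\varphi(Z_k)\le-h\,\mathbb E\langle\nabla\varphi(x_k),b_k\rangle+2h\varepsilon^2 .$$
From now on, $p$, $\bar\gamma$ and their divergences are evaluated at $Z_{k+1}$. Using (8), (9) and the independence of $\zeta_k$,
$$\mathbb E\varphi(Z_{k+1})-\mathbb E\varphi(Z_k)\le-h\,\mathbb E\langle p,b_k\rangle+h\Theta\,\mathbb E\operatorname{div}p+Ch\varepsilon^2.\tag{10}$$

**Entropy.** Apply Proposition 4 with $M=2\bar\gamma-p$ and subtract the result from (10). The two terms in $\operatorname{div}p$ cancel. Completing the square gives
$$\frac{\mathcal F_{k+1}-\mathcal F_k}h\le\mathbb E\Big[\tfrac14\|b_k-p\|^2-\langle b_k+p,\bar\gamma\rangle+\|\bar\gamma\|^2+2\Theta\operatorname{div}\bar\gamma\Big]+C\varepsilon^2 .$$
By Lemma 10 and (9), both $b_k$ and $p$ are within $C\varepsilon$ of $\nabla\varphi(Z_{k+1})$ in $L^2$. Put $\nu_k=\mathbb E\,\nu(Z_{k+1})$. Lemma 11 then gives
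$$\frac{\mathcal F_{k+1}-\mathcal F_k}h\le-\nu_k+C\varepsilon\sqrt{\nu_k}+C\varepsilon^2\le-\frac{\nu_k}2+C\varepsilon^2.\tag{11}$$

**Endpoints.** Let $\mathcal T=Nh\ge(\Delta+G\delta)/\varepsilon^2$. The energy decreases by at most $\Delta+G\delta$ in total. For the entropy, $\Theta d\le\varepsilon\delta$, and so
$$\mathbb E\|Z_{N+1}-x_{\rm init}\|^2\lesssim d\mu^2+\Theta d\,\mathcal T+(G\mathcal T)^2\lesssim d\mu^2(1+G\mathcal T/\delta)^2 .$$
A Gaussian maximizes entropy for a given second moment, and $\mathsf H(Z_1)\ge\frac d2\log(2\pi e\mu^2)$. Hence
$$\Theta\big(\mathsf H(Z_{N+1})-\mathsf H(Z_1)\big)\lesssim\varepsilon\delta\big(1+\sqrt{G\mathcal T/\delta}\big)\lesssim G\delta+\varepsilon^2\mathcal T .$$
Thus $\mathcal F_1-\mathcal F_{N+1}\lesssim\varepsilon^2\mathcal T$. Summing (11) gives $N^{-1}\sum_{k=1}^N\nu_k\lesssim\varepsilon^2$.

**Output.** The point $y=Z_{k+1}+\mu\xi=x_k+s\zeta_k+\mu\xi$ is within $\delta/2$ of $x_k$, except with probability at most $e^{-d}$. When it is, $\gamma(y)\in\partial_\delta f(x_k)$. Therefore
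$$\mathbb E\operatorname{dist}(0,\partial_\delta f(x_k))^2\le\nu_k+\varepsilon^2 .$$
Averaging over $k^\star$ proves the stationarity bound. The number of queries is at most
$$NB\le\frac{\Delta+G\delta}{\eta\varepsilon^2}+B\le17\,\frac dr\,\frac{(\Delta+G\delta)G^2}{\delta\varepsilon^3}.\qquad\square$$

### A.6 Proof of Corollary 6

For the upper bound, run EMBER with accuracy $c\varepsilon$ and apply Markov's inequality. The rank condition of Theorem 5 follows from $d\ge Cr^2\kappa^7$, and $G\delta\le\Delta$.

For the lower bound, apply Theorem 2 with accuracy $2\varepsilon$, $L=\varepsilon/\delta$ and $\sigma^2=G^2/2$. The assumptions on $\delta$ give
$$\kappa\le L\Delta/\varepsilon^2\le\kappa^2/C .$$
The dimension condition of Theorem 2 therefore follows from $d\ge C(r+\kappa^6)\log d$. This in turn follows from $d\ge Cr^2\kappa^7$, after enlarging the constant.

The hard function has Lipschitz constant $C\sqrt{L\Delta}\le G/\sqrt2$, so Assumption 1 holds. A $(\delta,\varepsilon)$-stationary point of an $L$-smooth function has gradient norm at most $\varepsilon+L\delta=2\varepsilon$. With probability at least $0.9$, none of the first $c(d/r)\Delta G^2/(\delta\varepsilon^3)$ queries is such a point. □
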